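# Deterministic, almost efficient and almost budget balanced allocation of divisible goods with arbitrary concave valuations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the allocation of divisible goods to $n$ agents who have quasi-linear utilities and report their entire valuation functions. Any continuous, concave, nondecreasing valuation that vanishes at zero is allowed. A mechanism must be strategy proof, run no deficit, and leave every agent with nonnegative utility. Its loss is the largest fraction of the efficient surplus that fails to reach the agents, through misallocation or through unreturned payments. On this domain every efficient mechanism has loss 1, whatever its rebates. We show that a vanishing amount of inefficiency removes this obstruction, without randomization. For one good we construct a deterministic anonymous mechanism with loss $O(\log n/n)$. This is optimal up to the logarithm, even among randomized mechanisms. The same upper bound holds for any number of identical indivisible goods with nonincreasing marginal values. For $d$ divisible goods, which may be complements, we construct a deterministic anonymous mechanism with loss $O((d^2\log^4 n/n)^{1/13})$.**

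***Note to Practitioners*—When a resource has no owner, money collected to secure truthful reports is wasted unless it can be returned. Our results show that a planner with many users can return nearly all of it by withholding a small part of the resource. No prior, bound on valuations, lottery or occasional subsidy is needed. Bandwidth sharing in a fixed network is a special case. The guarantees are asymptotic and their constants are large, especially for several goods.**

***Index Terms*—Mechanism design, budget balance, redistribution, divisible goods, network resource allocation.**

## I. Introduction

A planner who shares bandwidth or funds among strategic agents wants the value of the resource to end up with those agents. The Vickrey-Clarke-Groves (VCG) mechanism allocates efficiently and is dominant strategy incentive compatible (DSIC), but its payments may absorb the entire surplus. By the Green-Laffont theorem [1], they cannot in general all be returned. The question is how much of the surplus can be left with the agents.

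Bailey [2] and Cavallo [3] gave each agent a rebate computed from the reports of the others. Moulin [4] and Guo & Conitzer [5] found the worst-case optimal rebates for $m$ identical objects. Under voluntary participation the loss vanishes if $m/n\le 1/2$, but not if $m/n$ stays at a larger value [4]. Chorppath, Bhashyam & Sundaresan [6] took the problem to a divisible good. For a known one-parameter family of concave valuations, they computed linear rebates by constraint sampling and observed numerically that the loss falls with $n$. Thirumulanathan et al. [7] treated unknown valuations, with scalar bids and Nash equilibrium. A divisible good can imitate $m$ objects for every $m$, so no efficient DSIC mechanism of this kind has vanishing loss over all concave valuations.

One may give up exact efficiency. Excluding a random agent and paying her the VCG revenue of the others loses at most $1/n$ in expectation (see [1] and Faltings [8]). The realized loss can be 1, however, and with nonlinear valuations the lottery cannot be replaced by its average allocation without affecting incentives. Guo & Conitzer [9] studied mechanisms that waste objects or partition the market. Splitting the agents and the supply into two halves secures half of the surplus. For identical objects and unit demand, de Clippel et al. [10] secured at least 80% as $n\to\infty$ by destroying objects. The usefulness of wasting or partitioning for divisible goods was doubted in [6, Sec. VII].

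For several divisible goods, Zhang & Vasal [11] obtained budget balance with incentives that are only approximate for finite $n$. Ezra, Schoepflin & Shaulker [12] showed that, without rebates, the optimal guarantee is a fraction $\Theta(1/\log n)$ of the surplus. They asked when transfers among agents improve on this.

In this paper we show that deterministic anonymous mechanisms can leave the agents a fraction $1-o(1)$ of the efficient surplus at every profile of concave valuations, for any fixed number of goods. Strategy proofness, absence of deficit and voluntary participation all hold exactly. To our knowledge this was not known even for one good, where we determine the optimal rate up to a factor $\log n$.

We build on several known ideas. The one-good mechanism starts from the excluded agent of [1], [8] and uses alternating rebates, as in [4], [5]. It decomposes payments by price level, as in Ausubel's auction [13] and in recent work on efficient trade [14]. The mechanism for several goods uses VCG on a restricted range [15] and a variant of Bailey's rebate. It also needs the agents' estimates of a common scale to agree, a problem that Goldberg & Hartline [16] solved in another setting by randomization.

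Section II gives the model and the lower bound. Section III treats one good and Section IV treats several. Section V extends the one-good result to indivisible goods, and Section VI concludes. The appendix contains the proof for several goods.

## II. Mechanisms and Their Loss

There are agents $N=\{1,\dots,n\}$ and $d$ goods, each in unit supply. An allocation consists of bundles $a_i\ge 0$ with $\sum_i a_i\le\mathbf 1$. We write $\ell=\ln n$, $x_+=\max\{x,0\}$ and $S-i=S\setminus\{i\}$.

**Assumption 1.** *Each valuation $v_i:[0,1]^d\to\mathbb R$ is continuous, concave and nondecreasing, with $v_i(0)=0$.*

In particular, $v_i(ta)\ge t\,v_i(a)$ for $t\in[0,1]$. Let $\sigma(S)$ be the maximum of $\sum_{i\in S}v_i(a_i)$ over allocations. The *efficient surplus* is $\sigma=\sigma(N)$.

A mechanism maps reported valuations to an allocation and to payments $p_i$. The utility of agent $i$ is $v_i(a_i)-p_i$. The mechanism is *anonymous* if permuting the reports permutes the outcomes. We require three properties at every profile.

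1) DSIC: truthful reporting maximizes each agent's utility.

2) Feasibility (F): $\sum_i p_i\ge0$.

3) Voluntary participation (VP): every truthful agent has nonnegative utility.

The *loss* of the mechanism is
$$L=\sup_{v:\ \sigma>0}\ \frac{\big(\sigma-\sum_i v_i(a_i)\big)+\sum_i p_i}{\sigma}.$$
For efficient mechanisms this is the worst-case efficiency loss of [4], [6]. For randomized mechanisms, the three properties and the loss are taken in expectation.

The second statement below is known [4], [5]. We include it because it follows from the same computation as the first.

**Theorem 1.** *Let $n\ge16$. Every mechanism, randomized or not, that satisfies DSIC, F and VP on the domain of Assumption 1 has $L\ge 1/(50n)$. If it is efficient, then $L=1$.*

*Proof:* Use only the first good, with valuations $\theta_i\min\{ma_i,1\}$, where $\theta_i\in[0,1]$ and $m<n$ is an integer. Put $q_i=\mathbb E\min\{ma_i,1\}$ and $A=mL$. Since $\sigma\le m$, the total utility is always at least $\sigma-A$. By F, so is the total value.

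Let the agents in $S$ have type 1, an agent $i\notin S$ have type $\theta$, and the rest have type 0. The bound on total value gives $\theta(1-q_i)\le A$ if $|S|<m$, and $(1-\theta)q_i\le A$ if $|S|\ge m$. By DSIC, the utility of $i$ rises by $\int_0^1q_i\,d\theta$ as $\theta$ goes from 0 to 1.

Average over all pairs $(S,i)$ with $|S|=k$. Let $g_k$ be the average rise, and $r_k\ge0$ the average utility of $i$ at $\theta=0$. With $\gamma=\int_0^1\min\{1,A/\theta\}\,d\theta$, we have $g_k\ge1-\gamma$ for $k<m$ and $0\le g_k\le\gamma$ for $k\ge m$. The average total utility over profiles with $k$ ones and $n-k$ zeros is
$$W_k=k(r_{k-1}+g_{k-1})+(n-k)r_k\le m. \tag{1}$$

Take $m=\lceil 3n/4\rceil$, so that $m/4\le n-m\le m/3$. Suppose $A\le1/50$, which gives $\gamma<1/10$. Equation (1) at $k=m$ gives $r_m\le4\gamma$, and at $k=m+2$ it gives $r_{m+1}\le1$. Hence
$$W_{m+1}\le (m+1)/2+m/3-1<m-A,$$
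a contradiction.

For an efficient mechanism the bounds on $g_k$ hold with $\gamma=0$. Taking $m=n-1$ in (1) gives $r_{n-1}=0$, and then $W_n=0$. ■

## III. A Single Divisible Good

**Theorem 2.** *Let $d=1$ and let $n$ be sufficiently large. Under Assumption 1, there is a deterministic anonymous mechanism that satisfies DSIC, F and VP and has*
$$L\le 200\,\frac{\ln n}{n}.$$
*Each agent's allocation lies between her shares in efficient allocations of the supplies $1-120\ln n/n$ and $1$.*

Each agent will choose a quantity from a price schedule determined by the others. The schedule is an average of VCG schedules for markets with slightly less supply and with a few small demands deleted. The reduced supply keeps the choices jointly feasible, and the deletions make the revenue almost entirely returnable. Throughout this section,
$$s=1-120\ell/n,\qquad \alpha=4\ell/n .$$

### A. Decomposition by price

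Let $x_i(\lambda)$ be the length of $\{a\in(0,1):v_i'(a)>\lambda\}$, where $v_i'$ is the right derivative. This is the demand at price $\lambda$. It is nonincreasing and right-continuous, and
$$v_i(a)=\int_0^\infty\!\!\int_0^a \mathbb 1[t<x_i(\lambda)]\,dt\,d\lambda . \tag{2}$$
Write $X=\sum_i x_i$ and $X_D=\sum_{i\in D}x_i$.

For a supply $z\in(0,1]$, define an allocation $a^z$ as follows. If $X(0)\le z$, put $a^z=x(0)$. Otherwise let $\lambda_z=\min\{\lambda:X(\lambda)\le z\}$, and let $a^z$ be the point with coordinate sum $z$ on the segment from $x(\lambda_z)$ to the left limit $x(\lambda_z-)$. Then $a^z$ is nondecreasing in $z$, and
$$\begin{aligned}X(\lambda)\le z&\ \Rightarrow\ x(\lambda)\le a^z,\\ X(\lambda)>z&\ \Rightarrow\ x(\lambda)\ge a^z\ \text{ and }\ \textstyle\sum_i a_i^z=z.\end{aligned} \tag{3}$$
By (2) and (3), the value of $a^z$ is $\int\min\{z,X\}\,d\lambda$, which is optimal for supply $z$. With $J=\{\lambda:X(\lambda)>s\}$, it follows that
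$$\sum_i v_i(a_i^s)\ge s\sigma,\qquad |J|\le\sigma/s. \tag{4}$$

### B. Rebates at one price level

Fix $x\in[0,1]^n$ and put $Y=X-s$. The VCG revenue at this level, for supply $s$, is
$$\rho(x)=\begin{cases}s-\sum_i(x_i-Y)_+,&Y>0,\\0,&Y\le0.\end{cases}$$
For each $j$ we can write $\rho(x)=\sum_{i\ne j}\min\{x_i,Y_+\}-(Y-x_j)_+$. The last term does not depend on $x_j$. So $\rho$ is symmetric and nondecreasing in each coordinate, and $0\le\rho\le s$.

Call agent $j$ *small* if $x_j\le10/n$, and *large* otherwise. Let $x^D$ be $x$ with the coordinates in $D$ set to zero. Let $D_0$ contain each small agent independently with probability $\alpha$, and put $G(x)=\mathbb E\,\rho(x^{D_0})$.

**Lemma 1.** *For all sufficiently large $n$, there is a symmetric Borel function $\phi\ge0$ of $n-1$ variables such that, for every $x$,*
$$\Big|\sum_k\phi(x_{-k})-G(x)\Big|\le\frac{\rho(x)}n .$$

*Proof:* For $t\in[0,\alpha]$ and $D\subseteq N$, define weights $w_j(D,t)$ by the following table.

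| | $j\in D$ | $j\notin D$ |
|---|---|---|
| $j$ small | $t$ | $1-\alpha$ |
| $j$ large | $t-\alpha$ | $1$ |

Let $\Phi(t)=\sum_D\rho(x^D)\prod_jw_j(D,t)$. Then $\Phi(\alpha)=G(x)$, and $\Phi'=\sum_k\Phi_k$, where
$$\Phi_k(t)=\sum_{D\subseteq N-k}\rho(x^{D\cup\{k\}})\prod_{j\ne k}w_j(D,t).$$
The function $\Phi_k$ does not depend on $x_k$, not even on whether $k$ is small. Put $\phi_k=\int_0^\alpha\Phi_k\,dt$ and $\phi(x_{-k})=(\phi_k)_+$. Since $\sum_k\phi_k=G(x)-\Phi(0)$, it suffices to prove
$$|\Phi(0)|\le n^{-2}\rho(x),\qquad \phi_k\ge-n^{-4}\rho(x). \tag{5}$$
In each of the sums above, the sets with $|D|>n/8$ have total absolute weight at most $2^n\alpha^{n/8}$. This is at most $n^{-4}$ for large $n$.

*Case 1: more than $n/4$ agents are large.* If $|D|\le n/8$, then at least $n/10+1$ large agents remain after deleting $D\cup\{k\}$. The remaining demand then exceeds $s$ even without any one further agent. So $\rho(x)=\rho(x^D)=\rho(x^{D\cup\{k\}})=s$. The weights in $\Phi(0)$ sum to $(1-\alpha)^n\le n^{-4}$, and those in $\Phi_k(t)$ sum to $(1-\alpha+t)^{n-1}\ge0$. This gives (5).

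*Case 2: the number $l$ of large agents is at most $n/4$.* Here
$$|\Phi(0)|\le(1-\alpha)^{n-l}(1+\alpha)^l\rho(x)\le e^{-\alpha n/2}\rho(x)=n^{-2}\rho(x).$$
Let $m$ be the number of small agents in $N-k$. By the beta integral, a set $D\subseteq N-k$ with $i$ small and $j$ large members has coefficient
$$\omega(D)=(-1)^j(1-\alpha)^{m-i}\alpha^{i+j+1}\frac{i!\,j!}{(i+j+1)!}$$
in $\phi_k$.

Suppose $j$ is odd and $|D|\le n/8$, so that $m-i\ge l$. Spread $|\omega(D)|$ evenly over the $j(m-i)$ sets $D'\subseteq N-k$ obtained by exchanging one large member of $D$ for a small nonmember. Symmetry and monotonicity give $\rho(x^{D'\cup\{k\}})\ge\rho(x^{D\cup\{k\}})$. Each $D'$ arises from at most $(i+1)l$ sets $D$, so it receives at most
$$\frac{i+1}{j}\,|\omega(D)|=(1-\alpha)\,\omega(D').$$
The positive terms therefore cover all negative terms with $|D|\le n/8$. The remaining negative terms total at most $n^{-4}\rho(x)$ in absolute value. ■

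### C. The mechanism

At each price $\lambda$, form $D_0$ from $x(\lambda)$. Let $D$ be empty with probability $1/n$ and equal to $D_0$ otherwise. For $a\in[0,s]$ define
$$Z_i=X-x_i-\min\{1-s,\,X_{D-i}\},$$
$$\psi(a,Z)=\big(a-(s-Z)_+\big)_+=\int_0^a\mathbb 1[t+Z>s]\,dt .$$
The price schedule and the rebate of agent $i$ are
$$P_i(a)=\int_0^\infty\mathbb E\,\psi(a,Z_i(\lambda))\,d\lambda,\qquad r_i=\Big(1-\frac1n\Big)\int_0^\infty\phi(x_{-i}(\lambda))\,d\lambda .$$
The expectations are finite sums, so both are deterministic functions of $v_{-i}$. They are finite because $\psi(a,Z_i)\le\min\{1,X\}$ and, by Lemma 1, $\phi$ is bounded and vanishes off $J$.

**Lemma 2.** *The function $v_i-P_i$ attains its maximum over $[0,s]$ in the interval $[a_i^s,\min\{a_i^1,s\}]$.*

*Proof:* We compare the integrands of $v_i$ and $P_i$.

Let $t<a_i^s$ and $t+Z_i>s$. Then $a_i^s+\sum_{j\ne i}x_j>s$, so $x\le a^s$ fails. By (3), $x_i\ge a_i^s>t$. Thus $v_i-P_i$ is nondecreasing up to $a_i^s$.

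Now let $a_i^1<t<x_i$. By (3), $x\ge a^1$ and $\sum_ja_j^1=1$. Hence $t+X-x_i>1$, and so $t+Z_i>s$. Thus $v_i-P_i$ is nonincreasing beyond $a_i^1$. ■

The mechanism gives agent $i$ the smallest maximizer $a_i$ in this interval and charges her $P_i(a_i)-r_i$.

**Lemma 3.** *Let $B=\int_0^\infty\mathbb E\,\rho(x(\lambda)^D)\,d\lambda$. Then*
$$B\le\sum_iP_i(a_i^s)\le B+|J|\,\frac{40\ell+1}{n}.$$

*Proof:* If $\lambda\notin J$, then $\rho(x^D)=0$ and $a_i^s+Z_i\le s$ by (3), so both integrands vanish.

Let $\lambda\in J$, so that $x\ge a^s$ and $\sum_i a_i^s=s$. Put $Z_i'=X-x_i-X_{D-i}$ and $Y'=X-X_D-s$. Then $s-Z_i'$ equals $-Y'$ for $i\in D$ and $x_i-Y'$ for $i\notin D$. We claim that
$$\rho(x^D)\le\sum_i\psi(a_i^s,Z_i')\le\rho(x^D)+X_D. \tag{6}$$
If $Y'\le0$, then $\rho(x^D)=0$, the terms with $i\notin D$ vanish, and every other term is at most $x_i$. If $Y'>0$, the middle sum equals
$$\rho(x^D)+\sum_{i\notin D}(x_i-a_i^s-Y')_+ .$$
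The numbers $x_i-a_i^s$ are nonnegative with total $Y'+X_D$, so the last sum is at most $X_D$. This proves (6).

Since $Z_i\ge Z_i'$, the lower bound follows. For the upper bound, note that $\mathbb EX_D\le10\alpha=40\ell/n$. Also $Z_i=Z_i'$ unless $X_D>1-s$. That event requires $|D|>12\ell$, which by the Chernoff bound has probability at most $(e^2/27)^{4\ell}\le1/n$. On it we use $\sum_i\psi(a_i^s,Z_i)\le1$. ■

*Proof of Theorem 2:* The allocation is valid because $a_i\le a_i^1$, and the construction is anonymous. Each agent receives a best choice from a schedule that she cannot influence, which gives DSIC. Since $P_i(0)=0$ and $r_i\ge0$, VP holds.

We have $\mathbb E\rho(x^D)=(1-1/n)G(x)+\rho(x)/n$. Lemma 1 therefore gives
$$B-2|J|/n\le\sum_ir_i\le B .$$
Since $P_i(a_i)\ge P_i(a_i^s)$, Lemma 3 now gives F.

Each agent could have chosen $a_i^s$. By (4) and Lemma 3, the total utility is thus at least
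$$s\sigma-\frac{\sigma}{s}\cdot\frac{40\ell+3}{n}\ \ge\ \Big(1-\frac{200\ell}{n}\Big)\sigma$$
for large $n$. ■

## IV. Several Divisible Goods

With several goods, raising an agent's prices may increase her demand for some good, so Lemma 2 has no analogue. Complementarity also allows one agent's arrival to destroy the VCG revenue out of which her rebate would be paid. It arises already in networks, where a user values the smallest bandwidth she holds along her route.

**Theorem 3.** *Let $d\ge1$ and $n\ge3$. Under Assumption 1, there is a deterministic anonymous mechanism that satisfies DSIC, F and VP and has*
$$L\le100\left(\frac{d^2\ln^4n}{n}\right)^{1/13}.$$

Put $\varepsilon=(d^2\ell^4/n)^{1/13}$. We may assume $\varepsilon<1/100$, since otherwise allocating nothing meets the bound. Set
$$\eta=\frac{\varepsilon}{\ell},\qquad K=\Big\lfloor\frac{\varepsilon^3n}{\ell}\Big\rfloor,\qquad\beta=\frac{\varepsilon^4}{d\ell^2},\qquad\kappa=e^{-2\varepsilon}.$$
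The mechanism has four parts.

**1) A regularized market.** Agents are assigned *tokens* $y_i\in\mathbb R_+^d$. These are converted into bundles $\kappa y_i^{1-\eta}$, with the power taken coordinatewise. Extend $v_i$ to $\mathbb R_+^d$ by truncating each coordinate at 1, and put $w_i(y)=v_i(\kappa y^{1-\eta})$. Each $w_i$ is concave. Define
$$c(X)=\sum_{g=1}^d\ln\frac{1+1/n}{1+1/n-X_g}.$$
For $S\subseteq N$ and $b\ge0$, let
$$F_b(S)=\max\Big\{\sum_{i\in S}w_i(y_i)-b\,c\Big(\sum_{i\in S}y_i\Big):\ y_i\ge0,\ \sum_{i\in S}y_i\le\mathbf 1\Big\}. \tag{7}$$
Let $y(S,b)$ be the maximizer of least Euclidean norm. Put
$$u_i(S,b)=F_b(S)-F_b(S-i),\qquad R_b(S)=F_b(S)-\sum_{i\in S}u_i(S,b).$$
These are the VCG utilities, and the VCG revenue net of the artificial cost.

**2) A scale for the cost.** The weight $b$ must match the unknown size of the valuations. Define the *trimmed surplus*
$$T_m(S)=\max_a\ \min_{Q\subseteq S,\ |Q|\le m}\ \sum_{i\in S\setminus Q}v_i(a_i),$$
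where $a$ ranges over allocations. Thus $T_0(S)=\sigma(S)$, and $T_m(S)$ is nonincreasing in $m$. Let $G_j(S)$ be the geometric mean of $T_j(S),\dots,T_{j+K-1}(S)$. The weight used for agent $i$ is
$$b_i=\frac\beta K\sum_{j=2}^{K+1}G_j(N-i).$$

**3) An entry fee.** Put
$$\sigma_i=\sigma(N-i),\qquad t_i=T_1(N-i),\qquad h_i=\frac{3t_i}{\varepsilon n}.$$
Call $N-i$ *concentrated* if $T_{2K}(N-i)\le\varepsilon t_i$. The fee is $f_i=h_i$ in that case, and $f_i=t_i/n^2$ otherwise.

Let $\hat y_i=y_i(N,b_i)$, $\hat V_i=w_i(\hat y_i)$ and $\hat u_i=u_i(N,b_i)$. Agent $i$ *enters* if $\hat u_i>f_i$. She then receives $\kappa\hat y_i^{1-\eta}$ and is charged $\pi_i=\hat V_i-\hat u_i+f_i$. Otherwise she receives no goods and $\pi_i=0$.

**4) A rebate.** Every agent pays $p_i=\pi_i-r_i$, where
$$r_i=\frac{1-\varepsilon}{n}\big(R_{b_i}(N-i)-60\varepsilon\sigma_i\big)_+ .$$

The outcome is obtained by solving $O(n^2)$ convex programs. Different agents are served from different programs, so it is not evident that their bundles fit within the supply. The appendix proves this along with the rest of Theorem 3. We have not optimized the exponent, and the stated bound is informative only for very large $n$.

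## V. Identical Indivisible Goods

The mechanism of Section III need never split an object. It therefore improves the asymptotic guarantee of [10] from 80% to 100%, uniformly in the number of objects, and it allows multi-unit demand.

**Theorem 4.** *Consider any number $m$ of identical objects, and $n$ agents with nonnegative, nonincreasing marginal values. For $n$ larger than an absolute constant, there is a deterministic mechanism that satisfies DSIC, F and VP and has $L\le200\ln n/n$. It uses agents' names only to break ties, and their utilities do not depend on names.*

*Proof:* Regard an object as the quantity $1/m$ and interpolate the valuations linearly. All demands are then multiples of $1/m$. Round $s$ up to such a multiple. This does not change the event $X_D>1-s$, and all estimates of Section III remain valid.

Define $a^s$ and $a^1$ by assigning objects greedily to the largest positive marginal values, with ties broken in a fixed order. They are nested and satisfy (3). The breakpoints of $v_i-P_i$ and the endpoints in Lemma 2 are multiples of $1/m$, so each $a_i$ is too. The schedules and rebates, which determine the utilities, remain anonymous. ■

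## VI. Conclusions

On the full concave domain, an efficient DSIC mechanism with F and VP may leave the agents nothing. Deterministic anonymous mechanisms that are slightly inefficient can leave them almost everything, for any fixed number of goods. For one good, the optimal deterministic loss lies between the orders $1/n$ and $\log n/n$. We do not know whether the logarithm is needed, what the optimal rate is for several goods, or whether deterministic mechanisms can combine vanishing loss with exact budget balance. The formulas of Section III sum over subsets of agents, and we make no claim about their running time.

## Appendix A: Proof of Theorem 3

We first show that all agents of nonnegligible value see nearly the same weight, and that the solution of (7) changes little with the weight. This makes the allocation valid. We then show that an agent who pays little cannot have lowered the revenue much, which gives F. Finally, removing an average agent lowers the revenue only slightly, which bounds the loss.

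The choice of parameters gives
$$n\ge\frac{\ell^4}{\varepsilon^{13}},\qquad K\ge\frac{\varepsilon^3n}{2\ell},\qquad\beta\varepsilon^2=\frac1{\sqrt{\varepsilon n}},\qquad\beta c(\mathbf 1)\le\varepsilon,\qquad\frac{\beta c(\mathbf 1)}K\le\frac{4\varepsilon}n, \tag{8}$$
where we used $c(\mathbf 1)=d\ln(n+1)\le2d\ell$.

If $\sum_iy_{ig}\le1+\varepsilon$, then $\sum_iy_{ig}^{1-\eta}\le n^\eta(1+\varepsilon)\le1/\kappa$. So *tokens with total at most $(1+\varepsilon)\mathbf 1$ yield a valid allocation*. Also $w_i(y)\ge\kappa v_i(y)$ on $[0,1]^d$. Hence
$$\kappa\sigma(S)-b\,c(\mathbf 1)\le F_b(S)\le\sigma(S). \tag{9}$$

### A. The weights

Let $\theta_i=v_i(\mathbf 1)$. For $i\in S$ and $A=T_m(S-i)$,
$$T_{m+1}(S)\le A\le T_m(S),\qquad (A+\theta_i)\,T_{m+1}(S)\ge A\theta_i. \tag{10}$$
The first two inequalities follow from the definition. For the last, assume $A\theta_i>0$ and put $x=A/(A+\theta_i)$. Give $i$ the bundle $x\mathbf 1$, and give the others $1-x$ times an allocation attaining $A$. After $m+1$ agents are deleted, the remaining value is at least $(1-x)A$ if $i$ is deleted, and at least $x\theta_i$ otherwise. Both equal $A\theta_i/(A+\theta_i)$.

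Write $T=T_1(N)$. By (10), $T_2(N)\le t_i\le T\le\sigma_i$ for all $i$. Define
$$I=\{i:\theta_i>T_2(N)/n^2\},\qquad b_*=\frac\beta K\sum_{j=3}^{K+2}G_j(N).$$

**Lemma 4.** *We have $b_*\ge\beta T_{2K+1}(N)$, and for all $i$,*
$$\beta T_{2K}(N-i)\le b_i\le\beta t_i,\qquad b_*\le b_i\le b_*+\beta T/K.$$
*If $i\in I$, then $b_i\le n^{4/K}b_*$.*

*Proof:* By (10), $G_{j+1}(N)\le G_j(N-i)\le G_j(N)$. Together with monotonicity of $T_m$ and telescoping in $j$, this gives all claims but the last.

Let $i\in I$ and $j\ge2$, and compare $T_m(N-i)$ with $T_{m+1}(N)$ for $j\le m<j+K$. The indices with $T_{m+1}(N)\ge\theta_i/n$ form an initial segment. On it the ratios are at most $T_m(N)/T_{m+1}(N)$, whose product is at most $n^3$ because $nT_2(N)/\theta_i\le n^3$. For every other index, the last inequality in (10) gives $T_m(N-i)\le\frac n{n-1}T_{m+1}(N)$. These indices contribute a factor at most $e\le n$. Thus $G_j(N-i)\le n^{4/K}G_{j+1}(N)$. ■

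Since $|F_b(S)-F_{b'}(S)|\le|b-b'|\,c(\mathbf 1)$, Lemma 4 and (8) give, for $b,b'\in\{b_*,b_1,\dots,b_n\}$,
$$|u_i(S,b)-u_i(S,b')|\le8\varepsilon T/n,\qquad|R_b(S)-R_{b'}(S)|\le8\varepsilon T. \tag{11}$$

### B. The regularized market

Fix $S$ and $b$, and drop $b$ from the notation. Let $y=y(S,b)$, $X=\sum_iy_i$ and $z_g=1+1/n-X_g$. The Karush-Kuhn-Tucker conditions for (7) give prices $\lambda=\lambda(S,b)$ with the following properties.

- Each $y_i$ maximizes $w_i(y')-\lambda\cdot y'$ over $y'\ge0$.
- We have $\lambda_g\ge b/z_g$, with equality if $X_g<1$. Hence $X$ maximizes $\lambda\cdot X'-bc(X')$ over $[0,1]^d$.

Put $V_i=w_i(y_i)$ and $e_i=\lambda\cdot y_i$. A subscript $Q$ denotes summation over $Q\subseteq S$.

**Lemma 5.** *The following statements hold.*

*(a) $V_Q-e_Q\le F(S)-F(S\setminus Q)\le V_Q-\frac b2\|y_Q\|_1$.*

*(b) If $\|\lambda\|_\infty<nb$, then*
$$F(S)-F(S\setminus Q)\le V_Q-b\ln(1+e_Q/b)\le V_Q-e_Q+\frac{e_Q^2}{2b}.$$

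*(c) $e_i\le(1-\eta)V_i$ and $\eta V_i\le u_i(S)\le V_i$.*

*(d) $R(S)\le3T_1(S)$.*

*(e) Let $S=N$ and $b\le T$. Then $\|\lambda\|_\infty\le2\sigma$. If $\|y_k\|_\infty\le1/4$, then $\|\lambda\|_\infty\le4\sigma_k$.*

*Proof:* (a) The two maximizing properties give
$$F(S\setminus Q)\le\sum_{i\in S\setminus Q}(V_i-e_i)+\lambda\cdot X-bc(X),$$
which is the lower bound. Leaving the tokens of $S\setminus Q$ unchanged gives
$$F(S)-F(S\setminus Q)\le V_Q-b\,[c(X)-c(X-y_Q)].$$
Every partial derivative of $c$ is at least $1/2$, which yields the upper bound.

(b) The hypothesis forces $X_g<1$, and hence $\lambda_g=b/z_g$, for all $g$. The bracket above then equals $\sum_g\ln(1+\lambda_gy_{Qg}/b)$, which is at least $\ln(1+e_Q/b)$.

(c) For $t<1$ we have $V_i-e_i\ge w_i(ty_i)-te_i\ge t^{1-\eta}V_i-te_i$. Divide by $1-t$ and let $t\uparrow1$ to get $e_i\le(1-\eta)V_i$. Then apply (a).

(d) Let $j$ have the largest $V_j$. Then $R(S)\le F(S)\le\theta_j+T_1(S)$, and also $R(S)\le F(S-j)\le\sigma(S-j)$. By (10) with $m=0$, $\min\{\theta_j,\sigma(S-j)\}\le2T_1(S)$.

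(e) If $X_g\le1/2$, then $\lambda_g\le2b$. Otherwise use $\lambda_gX_g\le e_N\le\sigma$ and $\lambda_g(X_g-y_{kg})\le e_{N-k}\le\sigma_k$. ■

**Lemma 6.** *For any $b_1',\dots,b_n'\in[b_*,n^{4/K}b_*]$,*
$$\sum_i\|y_i(N,b_i')-y_i(N,b_*)\|_1\le\varepsilon .$$

*Proof:* We may assume $b_*>0$. Let $0<b\le b'$, and mark the quantities for $b'$ by primes. Put $\nu=1/(1-\eta)$ and $x_i=y_i^{1-\eta}$. Then $x_i$ maximizes $v_i(\kappa x)-\sum_g\lambda_gx_g^\nu$.

The first term of this objective is concave. So the objective at $x_i$ exceeds its value at $x_i'$ by at least $\sum_g\lambda_gB(x_{ig}',x_{ig})$, where
$$B(x',x)=x'^\nu-x^\nu-\nu x^{\nu-1}(x'-x)\ge0 .$$
For scalars $x=y^{1-\eta}$ and $x'=y'^{1-\eta}$, the Cauchy-Schwarz inequality gives
$$B(x',x)+B(x,x')=\nu(\nu-1)\int_x^{x'}t^{\nu-2}dt\int_x^{x'}dt\ \ge\ 4\eta\big(\sqrt y-\sqrt{y'}\big)^2 .$$
Add the optimality inequalities for $b$ and $b'$ and sum over $i$. Since $\lambda_g,\lambda_g'\ge b/2$, we get
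$$2\eta b\sum_{i,g}\Big(\sqrt{y_{ig}}-\sqrt{y_{ig}'}\Big)^2\le(\lambda'-\lambda)\cdot(X-X').$$
The excess of $\lambda_g$ over $b/z_g$ is positive only if $X_g=1$, so it contributes a nonpositive amount to the right side. The same holds for $\lambda'$. The right side is therefore at most
$$\sum_g\Big(\frac{b'}{z_g'}-\frac b{z_g}\Big)(z_g'-z_g)\le d\big(\sqrt{b'}-\sqrt b\big)^2,$$
by the inequality of arithmetic and geometric means.

It follows that the vector $(\sqrt{y_{ig}(N,b)})_{i,g}$ is locally Lipschitz in $\ln b$, and that its derivative has squared norm at most $d/\eta$. Our interval has logarithmic length $\delta=4\ell/K$. Applying Cauchy-Schwarz to each coordinate and summing,
$$\sum_{i,g}\Big(\sqrt{y_{ig}(N,b_i')}-\sqrt{y_{ig}(N,b_*)}\Big)^2\le\delta^2d/\eta=:\zeta^2 .$$
Since $\sum_{i,g}y_{ig}(N,b_*)\le d$, the sum in the lemma is at most $2\zeta\sqrt d+\zeta^2$. By (8) and the definition of $\varepsilon$, $\zeta\sqrt d\le8\varepsilon^9$. ■

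### C. Allocation, incentives and revenue

An entrant has $\theta_i\ge\hat u_i>f_i\ge T_2(N)/n^2$, so she belongs to $I$. By Lemmas 4 and 6, $\sum_{i\in I}\hat y_i\le(1+\varepsilon)\mathbf 1$. Hence the tokens of all the agents in $I$ together yield a valid allocation, and in particular so do those of the entrants.

The numbers $b_i,f_i,r_i$ do not depend on the report of $i$. Under any report that makes her enter, her utility is the true objective of (7) at a feasible point, minus $F_{b_i}(N-i)+f_i-r_i$. This is at most $\hat u_i-f_i+r_i$. Under any other report her utility is $r_i$. Truthful reporting yields $(\hat u_i-f_i)_++r_i\ge0$. This proves DSIC and VP. Anonymity holds because every step is symmetric in the agents.

Let $\Pi=\sum_i\pi_i$. Each $\pi_i$ is nonnegative by Lemma 5(c). Let $\Lambda=\max_{i\in I}\|\lambda(N,b_i)\|_\infty$, with $\Lambda=0$ if $I$ is empty.

**Lemma 7.** *We have*
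$$\sum_i\min\{\hat V_i,f_i/\eta\}\le11\varepsilon T,\qquad\Pi\ge R_{b_*}(N)-20\varepsilon T-\varepsilon\Lambda .$$

*Proof:* If no $N-j$ is concentrated, the first sum is at most $T/(n\eta)\le\varepsilon T$. Otherwise $T_{2K+1}(N)\le\varepsilon T$ by (10), and we split the agents into three groups.

- Those outside $I$ contribute at most $\sum_{i\notin I}\theta_i\le\varepsilon T$.
- The at most $2K+1$ agents of $I$ with largest $\hat V_i$ contribute at most $3K\cdot3T/(\varepsilon n\eta)\le9\varepsilon T$.
- The rest contribute at most $T_{2K+1}(N)$, because the tokens of $I$ yield a valid allocation.

A nonentrant has $\hat V_i\le\hat u_i/\eta\le f_i/\eta$. Hence $\Pi\ge\sum_i(\hat V_i-\hat u_i)-11\varepsilon T$. For $i\in I$, optimality of $\hat y_i$ at the prices $\lambda(N,b_i)$ gives
$$\hat V_i\ge w_i(y_i(N,b_*))-\Lambda\|\hat y_i-y_i(N,b_*)\|_1 .$$
Using Lemma 6 and $\sum_{i\notin I}\theta_i\le\varepsilon T$, we get $\sum_i\hat V_i\ge F_{b_*}(N)-\varepsilon T-\varepsilon\Lambda$. Finally, (11) gives $\sum_i\hat u_i\le\sum_iu_i(N,b_*)+8\varepsilon T$. ■

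### D. The influence of one agent

For a fixed $b$ and $i\ne k$, let
$$\Delta_{ik}=u_i(N)-u_i(N-k)=u_i(N)+u_k(N)-[F(N)-F(N-i-k)].$$
This is symmetric in $i$ and $k$, and
$$R(N-k)-R(N)=\sum_{i\ne k}\Delta_{ik}. \tag{12}$$
Below, $y_i$, $V_i$ and $e_i$ refer to the market $(N,b)$.

**Lemma 8.** *If $\pi_k<h_k$, then $\Pi\ge R_{b_k}(N-k)-60\varepsilon\sigma_k$.*

*Proof:* If $t_k\le\varepsilon\sigma_k$, the right side is nonpositive by Lemma 5(d). So assume $t_k>\varepsilon\sigma_k$, and take $b=b_k$. We first show that
$$\sum_{i\ne k}\Delta_{ik}\le26\varepsilon\sigma_k. \tag{13}$$

*Case 1: $N-k$ is concentrated.* Entry would cost at least $f_k=h_k$. So $k$ does not enter, and $u_k(N)\le h_k$. Thus $\Delta_{ik}\le\min\{V_i,h_k\}$, and the sum is at most
$$T_{2K}(N-k)+2Kh_k\le2\varepsilon t_k .$$

*Case 2: $N-k$ is not concentrated.* Then $b\ge\beta\varepsilon t_k$. With $q=6\sqrt{\varepsilon/n}$, (8) gives $h_k/b\le q/2$.

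We have $V_k-u_k(N)\le h_k$. For an entrant this follows from $\pi_k<h_k$, and for a nonentrant from $V_k\le f_k/\eta\le h_k$. Lemma 5(a) then gives $\|y_k\|_1\le q$. By Lemma 5(e) and (8),
$$\|\lambda\|_\infty\le4\sigma_k<n\beta\varepsilon^2\sigma_k\le nb .$$
So Lemma 5(b) applies. It gives $b\ln(1+e_k/b)\le h_k\le b$, and hence $e_k\le2h_k$.

By Lemma 5(a) and (b), $\Delta_{ik}\le(e_i^2+e_k^2)/(2b)$. The agents with $e_i\le\varepsilon b$ therefore contribute at most
$$\frac{\varepsilon\sigma_k}2+\frac{2nh_k^2}{b}\le\frac{\varepsilon\sigma_k}2+\frac{18t_k}{\sqrt{\varepsilon n}}\le2\varepsilon\sigma_k .$$

All but one of the agents in $N-k$ have total value at most $t_k$. So at most $1+t_k/(\varepsilon b)\le2\sqrt{\varepsilon n}$ of them have $e_i>\varepsilon b$. For such an $i$, scale the optimal tokens of $N-i-k$ by $1-q$, and give $k$ the tokens $y_k\le q\mathbf 1$. Concavity of the $w_j$ and convexity of $c$ give
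$$F(N-i)\ge V_k+(1-q)F(N-i-k)-qb\,c(\mathbf 1).$$
Hence $\Delta_{ik}\le V_k-u_k(N-i)\le2q\sigma_k$. These agents contribute at most $24\varepsilon\sigma_k$, which proves (13).

Next we show that $\Lambda\le4\sigma_k$. If $k$ does not enter, then (9) gives $\kappa\sigma\le\sigma_k+f_k+b\,c(\mathbf 1)$. So $\sigma\le2\sigma_k$, and the first bound of Lemma 5(e) applies. If $k$ enters, then $k\in I$ and we are in Case 2. Lemmas 4 and 6 give $\|y_k(N,b_i)\|_1\le q+2\varepsilon\le1/4$ for every $i\in I$, so the second bound of Lemma 5(e) applies.

Lemma 7 and (11) now give $\Pi\ge R_{b_k}(N)-32\varepsilon\sigma_k$. Combine this with (12) and (13). ■

**Lemma 9.** $\ \frac1n\sum_kR_{b_*}(N-k)\ge R_{b_*}(N)-4\varepsilon\sigma$.

*Proof:* Take $b=b_*$. We first find a set $Q$ with $|Q|\le\varepsilon n$ such that the sum of $-\Delta_{ik}$ over ordered pairs of agents outside $Q$ is at most $2n\varepsilon\sigma$.

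If $T_{2K+1}(N)\le\varepsilon\sigma$, let $Q$ consist of the $2K+1$ agents with largest $V_i$. Lemma 5(a) gives $-\Delta_{ik}\le V_i+V_k$, and the values outside $Q$ total at most $\varepsilon\sigma$.

Otherwise $b>\beta\varepsilon\sigma$, so $\|\lambda\|_\infty\le2\sigma<nb$. Let $Q=\{i:e_i>\varepsilon b\}$. Then $|Q|\le1/(\beta\varepsilon^2)=\sqrt{\varepsilon n}\le\varepsilon n$. For $i,k\notin Q$, Lemma 5(a) and (b) give
$$-\Delta_{ik}\le\frac{(e_i+e_k)^2}{2b}\le\varepsilon(e_i+e_k),$$
and $e_N\le\sigma$.

It remains to count the pairs that meet $Q$. For each $i$,
$$\sum_{k\ne i}(-\Delta_{ik})_+\le\sum_{k\ne i}u_k(N-i)\le\sigma .$$
These pairs therefore contribute at most $2|Q|\sigma\le2n\varepsilon\sigma$. Now sum (12) over $k$. ■

### E. Completion of the proof

If $\pi_k\ge h_k$, then Lemma 5(d) gives $r_k\le3t_k/n=\varepsilon h_k\le\varepsilon\pi_k$. If $\pi_k<h_k$, then Lemma 8 gives $r_k\le(1-\varepsilon)\Pi/n$. Hence $\sum_kr_k\le\Pi$, which is F.

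By Lemma 7 and (11),
$$\sum_i(\hat u_i-f_i)_+\ge\sum_iu_i(N,b_*)-19\varepsilon\sigma .$$
Since $R_b(S)\le\sigma$, the definition of $r_k$, (11) and Lemma 9 give
$$\sum_kr_k\ge\frac1n\sum_kR_{b_k}(N-k)-61\varepsilon\sigma\ge R_{b_*}(N)-73\varepsilon\sigma .$$
The total utility is thus at least $F_{b_*}(N)-92\varepsilon\sigma$. By (8) and (9), this is at least $(1-95\varepsilon)\sigma$. This proves Theorem 3. ■
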